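# Reconstruction of sparse wavelet signals of arbitrary levels from low-pass Fourier measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sum of $s$ compactly supported wavelets on the unit interval is determined by its $O(s)$ lowest Fourier coefficients, however fine its levels are. This follows from an analogue of Turán's inequality with exponent $O(s)$. The result covers every continuous dyadic wavelet or framelet system with a compactly supported scaling function and finite filters, and its separable versions in all dimensions.

## I. Introduction

Fine wavelets are concentrated at high frequencies, while many instruments measure only low ones. In this paper, we consider how wide a frequency band must be to determine a sparse wavelet signal.

Fix an integer dilation $M\ge2$ and compactly supported generators $\psi_1,\dots,\psi_q$ from a multiresolution analysis. We call $\psi_m(M^j\cdot-k)$, $j,k\in\mathbb Z$, an *atom* of level $j$, and denote by $\Sigma_s$ the set of complex linear combinations of at most $s$ atoms. No restriction is placed on levels, positions or coefficients. Write $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$.

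Zhang and Dragotti [1], and Chen, Cheng and Sun [2], recover a signal with $J$ levels by applying Prony's method to one level at a time. For a scaling vector of length $r$, the set in [2] has at most $2Mr(s_0+\dots+s_{J-1})$ points, where $s_j$ is the sparsity at level $j$. The bound becomes $2MrJs$ if only the total sparsity $s$ is known, and the set reaches frequencies of order $M^J$. Generalized sampling [3] and compressed sensing [4], [5] also use frequencies of that order. This suggests the following question.

*Is there a band, depending only on $s$, that determines every $s$-sparse wavelet signal?*

We show that a band of width $O(s)$ suffices, which is the optimal order. In Theorem 3.1 we prove that
$$|\hat f(\xi)|\le\Big(\frac{24M|\xi|}{R}\Big)^{Cs}\max_{|\omega|\le R}|\hat f(\omega)|,\qquad f\in\Sigma_s,\quad |\xi|>R>0, \tag{1.1}$$
where $C$ depends only on the wavelet system. For sums of $s$ point masses, an inequality of this form is Turán's lemma [6], [7]. We also show that *any* sufficiently large multiple of $s$ low frequencies determines $f$, and we extend to wavelets, up to a constant factor in the exponent, the super-resolution bounds of Donoho [8] and Demanet and Nguyen [9].

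The closest earlier results concern piecewise polynomials [10] and piecewise solutions of linear differential equations [11], [12]. They rest on recurrences for the Fourier coefficients or moments, which come from the differential equation. They do not apply to Daubechies wavelets, which are not piecewise analytic. The Sturm–Hurwitz theorem (see [13]) bounds a spectral gap by the number of sign changes, but that number can be infinite for a single atom. Hilbert's basis theorem bounds the number of vanishing moments of $f\in\Sigma_s$ by some function of $s$, but gives no rate. To our knowledge, no bound polynomial in $s$ was known for wavelets that are not piecewise analytic.

Our proof replaces Prony's annihilating filter by a nonnegative trigonometric polynomial of degree $O(s)$ that concentrates the signal on an interval where it is nearly constant. Its zeros are weighted Fekete points. We borrow from potential theory the principle that such points leave no large gaps in a convex external field [14].

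## II. Multiresolution analysis and wavelets

Let $\Phi=(\phi_1,\dots,\phi_r)^T\ne0$ be compactly supported and satisfy
$$\Phi=\sum_k \mathbf H_k\Phi(M\cdot-k)$$
with finitely many nonzero matrices $\mathbf H_k$. The generators $\psi_m$ may be any finite linear combinations of the functions $\phi_l(M\cdot-k)$. Thus scaling functions, wavelets and framelets are all allowed. Constants below depend only on $M$, $\Phi$ and the generators, unless indicated otherwise.

Let $X$ be the finite-dimensional space spanned by the restrictions of the $\phi_l(\cdot-k)$ to $(0,1)$. We assume throughout that

- **(A1)** every element of $X$ extends continuously to $[0,1]$;
- **(A2)** no nonzero element of $X$ vanishes on a subinterval.

A *cell* is an interval $I=[kM^{-j},(k+1)M^{-j}]$. Its *children* are the $M$ cells of length $|I|/M$ that it contains. Let $X(I)$ be the affine copy of $X$ on $I$, and put $\|g\|_I=\max_I|g|$. By the refinement equation, restriction maps $X(I)$ into $X(I')$ for every cell $I'\subset I$. Condition (A2) says that these maps are injective. There is an integer $L_0$ such that each atom of level $j$ is supported on $L_0$ cells $I$ of length $M^{-j-1}$ and belongs to $X(I)$ on each.

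Condition (A2) holds for piecewise polynomials with integer knots, and whenever the shifts of $\Phi$ are locally linearly independent. In the classical case it is automatic. This is essentially known [15], [16], and we include a proof.

**Proposition 2.1.** *If $M=2$ and $r=1$, then (A2) holds.*

*Proof.* Let $S$ be translation by one. After an integer shift, $\phi=(h(S)\phi)(2\cdot)$, where $h(z)=\sum_{k=0}^{\ell}h_kz^k$ and $h_0h_\ell\ne0$.

Suppose that $h(z)=(1-az^2)u(z)$ with $a\ne0$, and put $\tilde\phi=\sum_{k\ge0}a^kS^k\phi$. Then $\tilde\phi=(u(S)\phi)(2\cdot)$ is compactly supported and $\phi=(1-aS)\tilde\phi$. So $\tilde\phi$ gives the same space $X$, and its mask $(1-az)u(z)$ has smaller degree. We may therefore assume that $h$ has no pair of zeros $\pm z$.

The function $\phi$ is supported in $[0,\ell]$. For $\epsilon=0,1$, the vector $\mathbf v(x)=(\phi(x+i))_{0\le i<\ell}$ satisfies on $(0,1)$
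$$\mathbf v((x+\epsilon)/2)=T_\epsilon\mathbf v(x),\qquad T_\epsilon=(h_{2i+\epsilon-j})_{0\le i,j<\ell}.$$
We have $\det T_0=h_0\Delta$ and $\det T_1=h_\ell\Delta$, where $\Delta=\det(h_{2i-j})_{1\le i,j<\ell}$. Up to sign, $\Delta$ is the Sylvester determinant of the even and odd parts of $h$, so $\Delta\ne0$. Hence the maps $g\mapsto g((\cdot+\epsilon)/2)$ send $X$ onto $X$, and so are injective. ∎

**Lemma 2.2.** *There are $\alpha\ge1$ and $0<\eta\le1/100$ with the following property. If $P$ is a cell, $0\ne g\in X(P)$ and $H\subset P$ is an interval, then there are an interval $E\subset H$ and $\gamma\in\mathbb C$ such that*
$$|E|=\eta|H|,\qquad |g-\gamma|\le|\gamma|/10\ \text{ on }E,\qquad |\gamma|\ge\eta\,(|H|/|P|)^\alpha\|g\|_P .$$

*Proof.* By (A2) and finite dimensionality, there is $\alpha\ge1$ such that $\|g\|_{I'}\ge M^{-\alpha}\|g\|_I$ whenever $g\in X(I)$ and $I'$ is a child of $I$. The interval $H$ contains a cell $I$ with $|I|\ge|H|/(2M)$. Let $\gamma$ be a value of $g$ on $I$ of largest modulus, so that $|\gamma|\ge(|I|/|P|)^\alpha\|g\|_P$. Since the unit ball of $X$ is equicontinuous, $|g-\gamma|\le|\gamma|/10$ on a subinterval of $I$ of fixed relative length. ∎

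We say that a function $F$ on $[0,1]$ has *complexity at most $t$* if it is almost everywhere a sum of at most $t$ terms $g_I\chi_I$, where $I\subset[0,1]$ is a cell and $g_I\in X(I)$.

A *ring* is the closure $A$ of $Q\setminus Q'$, where $Q\subset[0,1]$ is a cell with $|Q|\le1/2$, and the *hole* $Q'$ is either empty or a smaller cell in $Q$. A ring consists of one or two intervals.

**Lemma 2.3.** *If $F$ has complexity at most $t$, then $[0,1]$ is a union of at most $2Mt$ nonoverlapping rings $A$, on each of which $F$ agrees almost everywhere with some $g_A\in X(Q)$.*

*Proof.* To the cells in the sum add $[0,1]$ and, for each pair of them, the smallest cell containing both. This gives a family of at most $2t$ cells that is closed under the last operation.

Let $Q$ be a child of a member. Let $Q'$ be the largest member contained in $Q$, or the empty set if there is none. The closures of the nonempty sets $Q\setminus Q'$ cover $[0,1]$ without overlap. On such a ring, only terms with $I\supset Q$ contribute. ∎

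## III. Reconstruction of sparse wavelet signals

Our main result is as follows.

**Theorem 3.1.** *Assume (A1) and (A2). There is an integer $C_0$ such that, for all $s\ge1$ and $f\in\Sigma_s$, and with $N=C_0s$,*
$$|\hat f(\omega+2\pi k)|\le\Big(\frac{8|k|}{N}\Big)^{2N}\max_{|l|\le N}|\hat f(\omega+2\pi l)| \tag{3.1}$$
*for $|\omega|\le\pi$ and integers $|k|>N$. Moreover, (1.1) holds with $C=2C_0$.*

The theorem rests on the next proposition, which is proved in Section IV.

**Proposition 3.2.** *There is an integer $C_1$ with the following property. If $F\neq0$ has complexity at most $t$ and $N\ge C_1t$, then there is a polynomial $p(x)=\prod_{i=1}^N\sin^2\pi(x-z_i)$ with real $z_i$ such that*
$$\int_0^1p|F|\,dx\le2\Big|\int_0^1pFe^{-i\omega x}dx\Big|\qquad\text{for all }|\omega|\le\pi. \tag{3.2}$$

*Proof of Theorem 3.1.* Set $C_0=C_1L_0$ and
$$F(x)=\sum_{\nu\in\mathbb Z}f(x+\nu)e^{-i\omega\nu},\qquad 0\le x\le1.$$
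An atom of level $j\ge0$ contributes at most $L_0$ terms $g_I\chi_I$ to $F$. An atom of negative level contributes one term, with $I=[0,1]$. So $F$ has complexity at most $L_0s$. With $\zeta=e^{-2\pi ix}$ and $F_\omega=Fe^{-i\omega x}$, we have
$$\hat f(\omega+2\pi l)=\int_0^1F_\omega\zeta^l\,dx.$$

We may assume $F\ne0$. We treat $k>N$; for $k<-N$, replace $\zeta$ by $\bar\zeta$. Denote the maximum in (3.1) by $\mu$.

Take $p$ from Proposition 3.2. List the points $e^{-2\pi iz_i}$, each twice, as $u_1,\dots,u_{2N}$, and put $q_j(\zeta)=\prod_{i\le j}(\zeta-u_i)$. Then $\zeta^{-N}q_{2N}$ is a unimodular constant times $4^Np$. Expanding $q_j$ and using (3.2), we obtain
$$\Big|\int_0^1F_\omega\zeta^{-N}q_j\,dx\Big|\le2^j\mu\quad(0\le j\le2N),\qquad \int_0^1|Fq_{2N}|\,dx\le2\cdot4^N\mu .$$

As in proofs of Turán's lemma, we now use Newton's interpolation formula
$$\zeta^{k+N}=\sum_{j<2N}c_jq_j(\zeta)+c_{2N}(\zeta)q_{2N}(\zeta).$$
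Each $c_j$, including $c_{2N}(\zeta)$, is a complete symmetric polynomial of degree $k+N-j$ in $j+1$ unimodular numbers. Hence $|c_j|\le\binom{k+N}{j}$. Multiplying by $F_\omega\zeta^{-N}$ and integrating gives
$$|\hat f(\omega+2\pi k)|\le2\cdot4^N\mu\sum_{j\le2N}\binom{k+N}{j}\le2\Big(\frac{e(k+N)}{N}\Big)^{2N}\mu\le\Big(\frac{8k}{N}\Big)^{2N}\mu .$$
This proves (3.1).

The class $\Sigma_s$ is invariant under dilation by powers of $M$. To prove (1.1) we may therefore assume
$$(2N+1)\pi\le R<(2N+1)\pi M. \tag{3.3}$$
Write $\xi=\omega+2\pi k$ with $|\omega|\le\pi$. Then $N<|k|\le|\xi|/\pi\le3NM|\xi|/R$, and all frequencies on the right of (3.1) lie in $[-R,R]$. ∎

Applying (3.1) with $\omega=0$ to the difference of two signals answers the question in the introduction.

**Corollary 3.3.** *Two signals in $\Sigma_s$ have the same $1$-periodization if their Fourier transforms agree at $2\pi l$ for $|l|\le2C_0s$. In particular, these measurements determine a signal in $\Sigma_s$ supported in $[0,1]$.*

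The signal can be recovered without a bound on its levels. Enumerate the $s$-tuples of atoms, stop at the first one for which the linear system of measurements is solvable, and periodize a solution.

The frequencies need not be equally spaced.

**Corollary 3.4.** *Let $0\ne f\in\Sigma_s$. Then $f$ has at most $2C_0s$ initial vanishing moments. If $f$ is supported in an interval of length $L$, then $\hat f$ has at most*
$$2C_0s\log(192M)+3LR$$
*zeros in the complex disc $|z|\le R$, counted with multiplicity. Hence any set of more than $4C_0s\log(192M)+3LR$ frequencies in $[-R,R]$ determines all signals in $\Sigma_s$ supported in a given interval of length $L$.*

*Proof.* The first assertion follows by letting $R\to0$ in (1.1).

For the second, let $c$ be the midpoint of the interval and $u(z)=e^{icz}\hat f(z)$. Normalize so that $\max_{[-R,R]}|u|=|u(\xi_0)|=1$, with $\xi_0\in[-R,R]$. The function $u(z)e^{iLz/2}(1-iz/R)^{-2N}$ is bounded and analytic in the upper half-plane. By (1.1), its modulus is at most $(24M)^{2N}$ on the real line, and hence throughout the half-plane. The lower half-plane is similar, so
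$$|u(z)|\le\big(24M(1+|z|/R)\big)^{2N}e^{L|\operatorname{Im}z|/2}.$$
Jensen's formula on $|z-\xi_0|\le6R$ now bounds the number of zeros in $|z-\xi_0|\le2R$ by $2N\log(192M)+3LR$. The last assertion follows by taking differences. ∎

The levels affect only the conditioning, through the super-resolution factor $M^J/R$.

**Corollary 3.5.** *There is $C_2$ such that, if $f$ is a combination of $s$ atoms of levels less than $J$ and $0<R\le M^J$, then*
$$\|f\|_2\le(C_2M^J/R)^{2C_0s+1}\,\|\hat f\|_{L^2[-R,R]}.$$

*Proof.* The statement is invariant under dilation by powers of $M$, so assume (3.3).

The signal belongs to $X(I)$ on every cell $I$ of length $M^{-J}$. Since $X$ is finite dimensional, there is a constant $0<\sigma\le1$ such that $\|f(\cdot+y)-f\|_2\le\|f\|_2/4$ for $|y|\le\sigma M^{-J}$. Squaring, applying Plancherel's identity and averaging over $y$ gives
$$\|f\|_2^2\le\int_{|\xi|\le k_0}|\hat f|^2d\xi,\qquad k_0=\lceil2M^J/\sigma\rceil>N.$$
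Square (3.1), bound the maximum by the sum, integrate in $\omega$ and sum over $|k|\le k_0$. This bounds the last integral by
$$(2k_0+1)(8k_0/N)^{4N}\|\hat f\|^2_{L^2[-R,R]}.$$
Finally, (3.3) shows that $k_0/N$ is at most a constant times $M^J/R$. ∎

For separable wavelets the bandwidth is the same in every dimension.

**Corollary 3.6.** *Let $f$ on $\mathbb R^d$ be a combination of $s$ tensor products of atoms. Then*
$$|\hat f(\xi)|\le\prod_{i=1}^d\max\{1,24M|\xi_i|/R\}^{2C_0s}\max_{[-R,R]^d}|\hat f|.$$
*Such signals supported in $[0,1]^d$ are determined by $\hat f(2\pi l)$, $\|l\|_\infty\le2C_0s$. If all factors come from a fixed linearly independent family of atoms supported in $[0,1]$, then the $O_d(s\log^{d-1}(2s))$ measurements with $\prod_i\max\{1,|l_i|\}\le2C_0^ds$ suffice.*

*Proof.* Fixing all but one frequency variable in $\hat f$ gives the Fourier transform of an element of $\Sigma_s$. The first two assertions follow by applying Theorem 3.1 in each variable.

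For the third we use an induction from sparse polynomial testing [17]. It suffices to find, for $f\ne0$, an index $l$ with $\hat f(2\pi l)\ne0$ and $\prod_i\max\{1,|l_i|\}\le C_0^ds$. The case $d=1$ is (3.1). In general, write $f=\sum_{\nu=1}^tf_\nu\otimes v_\nu$ with distinct atoms $v_\nu$ and nonzero $f_\nu$. Some $f_\nu$ has at most $s/t$ terms, so $\hat f_\nu(2\pi l')\ne0$ for an $l'$ whose product is at most $C_0^{d-1}s/t$. Then $\sum_\nu\hat f_\nu(2\pi l')v_\nu$ is a nonzero element of $\Sigma_t$. It has a nonzero Fourier coefficient with $|l_d|\le C_0t$. ∎

## IV. Concentration by Fekete polynomials

We now prove Proposition 3.2. Take $m\le2Mt$ rings from Lemma 2.3, and put $w(x)=\max\{|g_A(x)|:x\in A\}$. This function is upper semicontinuous and equals $|F|$ almost everywhere. With $n=N+2$, choose $x_1,\dots,x_n\in[0,1]$ to maximize
$$\prod_{i<j}\sin^2\pi(x_i-x_j)\prod_iw(x_i).$$
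The maximum is positive. Call these points *nodes*, denote their set by $Z$, and put $\delta(y)=\operatorname{dist}(y,Z+\mathbb Z)$. By maximality,
$$w(y)\prod_{z\in Z\setminus\{x\}}\sin^2\pi(y-z)\le w(x)\prod_{z\in Z\setminus\{x\}}\sin^2\pi(x-z),\qquad x\in Z,\ y\in[0,1]. \tag{4.1}$$

For consecutive nodes $x,x'$, put
$$p(y)=\prod_{z\in Z\setminus\{x,x'\}}\sin^2\pi(y-z),$$
and label the two nodes so that $p(x)\le p(x')$. Then (4.1) reads
$$w(y)p(y)\sin^2\pi(y-x')\le w(x)p(x)\sin^2\pi(x-x'). \tag{4.2}$$
The function $\log p$ is concave between $x$ and $x'$, because
$$(\log\sin^2\pi y)''=-2\pi^2/\sin^2\pi y\le-2/y^2. \tag{4.3}$$

Suppose that none of these polynomials $p$ satisfies (3.2). We shall show that $n$ is at most a constant times $m$.

**Step 1: nodes are separated where $F$ is nearly constant.** Let $E$ be an interval in a ring $A$, with $|E|\le1/100$ and $|g_A-\gamma|\le|\gamma|/10$ on $E$ for some $\gamma\ne0$. Let $x,x'$ be consecutive nodes in the middle third of $E$. Concavity gives
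$$\int_Ep|F|\ge0.9|\gamma|p(x)|x-x'|.$$
By (4.2) and the bound $|\sin\pi y|\ge2\operatorname{dist}(y,\mathbb Z)$,
$$\int_{[0,1]\setminus E}p|F|\le1.1|\gamma|p(x)\pi^2|x-x'|^2\cdot\frac{3}{2|E|}\le\frac{20|x-x'|}{|E|}\int_Ep|F|.$$
On $E$, the function $Fe^{-i\omega y}$ is within $0.14|\gamma|$ of a constant of modulus $|\gamma|$. If $|x-x'|\le|E|/200$, it follows that
$$\Big|\int_0^1pFe^{-i\omega y}dy\Big|\ge\Big(\frac{0.86}{1.1}-0.1\Big)\int_Ep|F|\ge\frac12\int_0^1p|F|,$$
contrary to our supposition.

Hence consecutive nodes in the middle third of $E$ are more than $|E|/200$ apart, and that third contains a point $y$ with $\delta(y)\ge|E|/400$. Put $\beta=\eta/400$. Lemma 2.2 now gives the following.

$(*)$ *If $g_A\ne0$, $P\subset Q$ is a cell and $H\subset A\cap P$ is an interval, then $H$ has an interior point $y$ with*
$$\delta(y)\ge\beta|H|,\qquad w(y)\ge\beta(|H|/|P|)^\alpha\|g_A\|_P.$$

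**Step 2: many nodes in one ring form a tight cluster.** For a ring $A$, let $K=K_A$ be the largest number of nodes in the interior of one of its component intervals. Call $A$ *heavy* if $K\ge K_0$, where $K_0$ is a large constant. No other constant in this section depends on $K_0$.

Fix a heavy ring, and let $H=[u,v]$ be the convex hull of those $K$ nodes. Since $w>0$ at nodes, $g_A\neq0$. Let $P$ be any cell with $H\subset P\subset Q$. Take $y\in H$ from $(*)$, and let $x,x'$ be the consecutive nodes around it.

By (4.3), $(\log p)''\le-2(K-2)/|H|^2$ between $x$ and $x'$. Since $\delta(y)\ge\beta|H|$, we get
$$p(y)\ge e^{\beta^2(K-2)}p(x),\qquad \sin^2\pi(y-x')\ge\beta^2\sin^2\pi(x-x').$$
Also $w(x)\le\|g_A\|_P$, so (4.2) gives $\beta^3(|H|/|P|)^\alpha e^{\beta^2(K-2)}\le1$. For large $K_0$, and with $a=\beta^2/(2\alpha)$, we conclude that
$$|H|\le e^{-aK}|P|\qquad\text{for every cell }P\text{ with }H\subset P\subset Q. \tag{4.4}$$

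**Step 3: there is room on both sides of the cluster.** If $H$ lies in a cell contained in $A$, call that cell $Q_0$. Otherwise put $Q_0=Q$. In the latter case the hole is nonempty. The cell of length $|Q'|$ adjacent to the hole on the side of $H$ lies in $A$, so it does not contain $H$. Therefore
$$|Q'|<\tau+|H|,\qquad\text{where }\tau=\operatorname{dist}(H,Q'). \tag{4.5}$$

Let $P_0\subset Q_0$ be a smallest cell that contains $H$ and shares an endpoint with $Q_0$. Put $P=Q_0$ if $P_0=Q_0$, and let $P$ be the parent of $P_0$ otherwise. By minimality and (4.4),
$$\operatorname{dist}(H,\partial P)\ge|P|/M^2-|H|\ge2\rho_1,\qquad \rho_1=|P|/(4M^2).$$

We choose a radius $\rho$ as follows.

- (a) If $Q_0\subset A$, take $\rho=\rho_1$.
- (b) If $Q_0\not\subset A$ and $\tau>\rho_1/100$, take $\rho=\rho_1/200$.
- (c) If $Q_0\not\subset A$ and $\tau\le\rho_1/100$, take $\rho=\rho_1$.

In cases (a) and (b), the interval $(u-2\rho,v+2\rho)$ misses the hole. In case (c), (4.4) and (4.5) show that every point of the hole is within $2\tau+2|H|\le\rho/40$ of every point of $H$.

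In all cases, $[u-2\rho,u-\rho]$ and $[v+\rho,v+2\rho]$ lie in $A\cap P$. By $(*)$, they contain points $y^-$ and $y^+$, respectively, with
$$\delta(y^\pm)\ge\beta\rho,\qquad w(y^\pm)\ge\beta(800M^2)^{-\alpha}\|g_A\|_P. \tag{4.6}$$

**Step 4: the cluster is confined by a strong field.** Define
$$G(y)=\sum_{z\in Z}\pi\cot\pi(y-z).$$
Fix a node $x\in H$ and let $y=y^\pm$, so that $\rho\le|y-x|\le3\rho$. For each node $z\ne x$, put
$$D(z)=(y-x)\pi\cot\pi(y-z)+\log\frac{|\sin\pi(x-z)|}{|\sin\pi(y-z)|}.$$
Writing $C$ for constants, (4.1) and (4.6) give
$$(y-x)G(y)\le1+\frac12\log\frac{w(x)}{w(y)}+\sum_{z\ne x}D(z)\le C+\sum_{z\ne x}D(z).$$

If $z$ is not between $x$ and $y$, then $D(z)\le0$ by concavity. For every node $z\in P\setminus\{x\}$, since $|P|\le1/2$,
$$D(z)\le\frac{|y-x|}{|y-z|}+\log\frac{\pi|x-z|}{2|y-z|}.$$
We apply this bound to three groups of nodes.

- Each of the $K-1$ nodes in $H\setminus\{x\}$ has $D(z)\le C-aK$, by (4.4).
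- Nodes of the hole lie between $x$ and $y$ only in case (c). They have $D(z)\le40/39+\log(\pi/78)<0$.
- Any other node between $x$ and $y$ is interior to the other component of $A$. There are at most $K$ of these, and each has $D(z)\le C$, by (4.6).

For large $K_0$ we obtain $(y-x)G(y)\le-aK^2/2$.

To summarize, put $b=\beta/(800M^2)$. Every heavy ring $A$ has a cell $P_A$ of length $r_A$ that contains a node and two points $y_A^-<y_A^+$, such that
$$\delta(y_A^\pm)\ge br_A,\qquad |A\cap P_A|\ge br_A,$$
$$T_A:=r_A\min\{G(y_A^-),-G(y_A^+)\}\ge aK_A^2/2. \tag{4.7}$$

**Step 5: strong fields are rare.** We claim that, for every $T>0$,
$$\#\{A\text{ heavy}:T\le T_A<2T\}\le\frac{60n}{b^3T}. \tag{4.8}$$
Since $|G(y)|\le n/\delta(y)$, we have $T_A\le n/b$. So we may assume $bT\le n$.

Each term of $G$ decreases between its poles. Hence, if $y\le y'$ are not nodes and exactly $\nu$ nodes lie between them,
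$$G(y')\le G(y)+\nu\big(1/\delta(y)+1/\delta(y')\big). \tag{4.9}$$
Divide $[0,1]$ into at most $5n/(bT)$ intervals, each with at most $bT/4$ interior nodes, and let $U$ be one of them.

Consider the rings counted in (4.8) for which $T_A=-r_AG(y_A^+)$ and $y_A^+\in U$. Let $B$ be one with $y_B^+$ leftmost, and let $A$ be any of them. If $y\in U$, $y\ge y_B^+$ and $\delta(y)\ge br_A$, then (4.9) gives
$$G(y)\le-\frac{3T}{4r_B}+\frac{T}{4r_A}. \tag{4.10}$$

Since $G(y_A^-)\ge T/r_A$, this forces $y_A^-<y_B^+\le y_A^+$. Thus $P_A$ contains both $y_B^+$ and a node, and so $r_A\ge\delta(y_B^+)\ge br_B$. Next, take $y=y_A^+$ in (4.10). Since $G(y_A^+)>-2T/r_A$, we get $r_A<3r_B$.

The sets $A\cap P_A$ are therefore within distance $3r_B$ of $y_B^+$. They do not overlap, and each has measure at least $b^2r_B$. So there are at most $6/b^2$ of them. The rings with $T_A=r_AG(y_A^-)$ are treated symmetrically. Summing over $U$ proves (4.8).

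**Step 6: counting the nodes.** By (4.7), a ring counted in (4.8) has $K_A\le2\sqrt{T/a}$. Summing over $T=2^iaK_0^2/2$, $i\ge0$, gives
$$\sum_{A\text{ heavy}}K_A\le\frac{600\,n}{ab^3K_0}\le\frac n4$$
once $K_0$ is large enough. At most $4m$ nodes are endpoints of components of rings, and each ring has at most $2K_A$ interior nodes. Hence
$$n\le4m+2K_0m+n/2,$$
that is, $n\le(8+4K_0)m$. This is impossible when $N\ge2M(8+4K_0)t$, which proves Proposition 3.2. ∎

## V. Examples

By Proposition 2.1, the results apply to all Daubechies wavelets and to every other continuous dyadic scalar wavelet or framelet system with finite filters. For the four-tap Daubechies scaling function,
$$\phi(3-x)=\tfrac{1-\sqrt3}{4}\,\phi(3-2x),\qquad 0\le x\le\tfrac12 .$$
This single atom changes sign infinitely often, yet a nonzero sum of $s$ atoms has only $O(s)$ initial vanishing moments. The results also apply to the piecewise linear multiwavelets used in the simulations of [2].

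The linear dependence on $s$ cannot be improved. Fewer than $2s$ linear measurements annihilate a nonzero combination of $2s$ disjointly supported atoms in $[0,1]$, and so fail to separate two signals in $\Sigma_s$. Moreover, for a nonzero generator $\psi$, the signal
$$f=\sum_{k=0}^{s-1}(-1)^k\binom{s-1}{k}\psi(M^{J-1}\cdot-k)$$
has a Fourier transform that vanishes to order at least $s-1$ at the origin. Letting $R\to0$ shows that the exponents in (1.1) and Corollary 3.5 must be at least $s-1$.

## VI. Conclusion

Under (A1) and (A2), both the number of Fourier measurements and the bandwidth needed to determine a sparse wavelet signal on an interval are proportional to its total sparsity. Neither depends on its levels. The constant $C_0$ given by our proof is large, and our reconstruction is an exhaustive search. It remains open whether a polynomial-time algorithm can use the same low-pass data, and whether a band of width $O(s)$ suffices for nonseparable wavelets with the general dilation matrices of [2].

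## References

[1] Y. Zhang and P. L. Dragotti, On the reconstruction of wavelet-sparse signals from partial Fourier information, *IEEE Signal Process. Lett.* 22 (2015), 1234–1238.

[2] Y. Chen, C. Cheng and Q. Sun, Reconstruction of sparse wavelet signals from partial Fourier measurements, *IEEE Signal Process. Lett.* 22 (2015), 2299–2303.

[3] B. Adcock, A. C. Hansen and C. Poon, On optimal wavelet reconstructions from Fourier samples: linearity and universality of the stable sampling rate, *Appl. Comput. Harmon. Anal.* 36 (2014), 387–415.

[4] F. Krahmer and R. Ward, Stable and robust sampling strategies for compressive imaging, *IEEE Trans. Image Process.* 23 (2014), 612–622.

[5] G. S. Alberti, A. Felisi and I. Güleken, On the sample complexity of Fourier compressed sensing: wavelets versus shearlets, arXiv:2607.20020.

[6] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

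[7] F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, *St. Petersburg Math. J.* 5 (1994), 663–717.

[8] D. L. Donoho, Superresolution via sparsity constraints, *SIAM J. Math. Anal.* 23 (1992), 1309–1331.

[9] L. Demanet and N. Nguyen, The recoverability limit for superresolution via sparsity, arXiv:1502.01385.

[10] M. Vetterli, P. Marziliano and T. Blu, Sampling signals with finite rate of innovation, *IEEE Trans. Signal Process.* 50 (2002), 1417–1428.

[11] D. Batenkov and G. Binyamini, Moment vanishing of piecewise solutions of linear ODEs, arXiv:1302.0991.

[12] D. Batenkov and Y. Yomdin, Taylor domination, Turán lemma, and Poincaré–Perron sequences, arXiv:1301.6033.

[13] A. Eremenko and D. Novikov, Oscillation of Fourier integrals with a spectral gap, arXiv:math/0301060.

[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

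[15] P. G. Lemarié and G. Malgouyres, Support des fonctions de base dans une analyse multi-résolution, *C. R. Acad. Sci. Paris* 313 (1991), 377–380.

[16] R.-Q. Jia and J. Wang, Stability and linear independence associated with wavelet decompositions, *Proc. Amer. Math. Soc.* 117 (1993), 1115–1124.

[17] M. Clausen, A. Dress, J. Grabmeier and M. Karpinski, On zero-testing and interpolation of $k$-sparse multivariate polynomials over finite fields, *Theoret. Comput. Sci.* 84 (1991), 151–164.
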